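# Preference Matrix Estimation with Graph Side Information and Polynomially Many Clusters: Matching the Local Bayes Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recommender systems with a social graph usually assume a few well-separated clusters of users. Jo and Lee allowed general discrete preference levels, but their efficient algorithm is analyzed for two clusters that the graph alone nearly reveals. We study $K$ clusters with arbitrary weights, arbitrary real preference vectors and an arbitrary sparse stochastic block model, all unknown. Our benchmark is the Bayes estimator that knows every parameter and sees all edges and ratings within distance $t$ of a user. Let $M$ bound $K$, $t$, $1/\epsilon$, the mean number of ratings per user and its inverse, and $n$ times the largest edge probability. With $m\ge M^{Ct}$ items and $n\ge M^{Ct}m\log m$ users, where $C$ is an absolute constant, we match the mean squared error of this benchmark to within $\epsilon$. The running time is polynomial for each fixed $t$. Thus $K$ may be a small power of $n$, with no condition on separation, rank or cluster size. The proof learns the law of a user's rated neighborhood in total variation without identifying the parameters.

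## 1 Introduction

A recommender system must often predict the tastes of a user who has rated very few items. A social graph can help, because the ratings of friends carry information about the user. Ahn et al. [1] quantified this help for two clusters of users with symmetric rating noise. Jo and Lee [2] argued that this model is too rigid, and allowed any finite set of preference levels and several clusters.

Two restrictions remain in [2]. First, the number of clusters is fixed and the clusters are well separated. Second, the efficient algorithm is analyzed for two equal clusters, and starts from a nearly correct clustering of the graph. The authors leave open the analysis of an initialization that also uses the ratings.

A realistic population may have many clusters, some rare and some nearly identical. The parameters may then be unidentifiable, but prediction still makes sense. If the parameters were known, belief propagation would combine the ratings of a user, her friends, their friends and so on. We ask:

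> Can an efficient algorithm that knows none of the parameters predict as well as belief propagation that knows all of them, at a cost polynomial in the number of clusters?

We show that it can, for every fixed number $t$ of rounds, when the graph is sparse and there are enough items and users (Theorem 1). The algorithm needs about $m\log m$ users times a polynomial in $K$ and the other parameters. It needs no separation, no minimum cluster weight, no spectral gap and no initial clustering. The graph may be informative, useless, or useful only together with the ratings.

The algorithm never estimates a cluster. Instead it learns a low-dimensional linear space that nearly contains, for each cluster, the law of a member's neighborhood. Given a user's cluster, the neighborhoods of her friends are independent draws from a law in the space learned at the previous depth. The main task is therefore to pass from a space containing $\nu_1,\dots,\nu_K$ to one containing the product measures $\nu_1^s,\dots,\nu_K^s$. Here $s$ is polynomially large, and the alphabet consists of neighborhoods, so it is exponentially large. Compressing after each multiplication can lose a factor $\mathrm{poly}(K)$ each time. We prevent these losses from accumulating.

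Sec. 2 discusses related work, and Sec. 3 gives the model. Sec. 4 states the results, Sec. 5 describes the algorithm, and Sec. 6 concludes. All proofs are in the appendix.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell_1$ norm of a signed measure. For a distribution $\nu$, the $s$-fold product is $\nu^s$, and $f\nu$ is the measure $x\mapsto f(x)\nu(x)$. Logarithms are natural.

## 2 Related Work

Sharp exact-recovery thresholds with graph side information were obtained in [1–4], for separated clusters. Our criterion is different, and our theorems do not contain those results.

Without a graph, our model is a mixture model for collaborative filtering. The bounds of Kleinberg and Sandler [5] depend on how linearly independent the components are. Rabani, Schulman and Swamy [6] and Li et al. [7] recover the mixture without that assumption, using $\Omega(K)$ ratings per user and a number of users exponential in $K$. For fully observed mixtures of product distributions, there is a statistical query lower bound of $m^{\Omega(\log K)}$ [8].

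With a graph, Mossel and Xu [9] analyze local algorithms with side information and known parameters. Abbe and Sandon [10] handle unknown parameters for a fixed number of communities. Spectral methods learn latent tree models under nonsingularity conditions, and without them the general problem contains noisy parity [11]. We know of no earlier guarantee for graph-aided prediction that competes with the local Bayes estimator at a cost polynomial in $K$ without separation or nondegeneracy assumptions.

Several tools are borrowed.

- Compressing tensor powers one factor at a time is due to Li and Liu [12]. Diakonikolas and Kane [13] developed it further, and learned spherical Gaussian mixtures whose means lie within radius $O(\sqrt{\log K})$. See [14] for recent work on Gaussian mixtures. Steps 1 and 3 of Lemma 5 adapt this idea.
- Finding a span from two conditionally independent views is standard [5, 6]. Rounding an $\ell_1$ ball is also standard, and a related step appears in [7].
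- Lemma 6 is a Rényi-divergence form of a classical principle: a measure that dominates a source also predicts it [15].

Liu and Moitra [16] control a similar accumulation of errors in low-rank sequence models. They use conditional queries, which we do not have.

## 3 Problem Formulation

There are $n$ users and $m$ items. The clusters $\sigma(1),\dots,\sigma(n)\in[K]$ are drawn independently from a distribution $\pi$. Cluster $k$ has a preference vector $u_k\in[0,1]^m$. The latent preference matrix is $R_{ij}=u_{\sigma(i)}(j)$.

**Observed ratings $N^\Omega$.** Each entry is observed independently with probability $p$. An observed entry is $+1$ with probability $R_{ij}$ and $-1$ otherwise. Let $L=mp$ be the mean number of ratings per user.

**Observed graph $G$.** Given the clusters, users $i$ and $i'$ are joined independently with probability $W_{\sigma(i)\sigma(i')}/n$. Here $W$ is any symmetric matrix with entries in $[0,D]$.

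The parameters $\pi$, $u_1,\dots,u_K$ and $W$ are unknown and may depend on $n$. Weights may be zero, so an upper bound on $K$ suffices. Apart from the random cluster assignment, the model of [2] is the case of finitely many preference levels and two edge probabilities.

**Definition 1.** The error of an estimator is $\mathrm{MSE}(\hat R)=\frac1{nm}\mathbb E\|\hat R-R\|_F^2$.

**Definition 2 (Local Bayes oracle).** The *radius-$t$ view* $\mathcal V_i$ of user $i$ is the subgraph induced by the users within distance $t$ of $i$, rooted at $i$, together with their ratings. Let $\mathrm{OPT}_t$ be the error of the estimator $\mathbb E[R_{ij}\mid\mathcal V_i]$, computed with the true parameters.

**Remark 1 (Why this benchmark?).** No rule that computes each row from the corresponding view does better than $\mathrm{OPT}_t$. This includes $t$ rounds of belief propagation with the true parameters, and any $t$-layer message-passing network whose weights are tuned to those parameters.

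## 4 Sample Complexity of Matching the Oracle

**Theorem 1.** There are an absolute constant $C$ and a randomized algorithm with the following property. Let $t\ge1$, $\epsilon\in(0,1)$ and
$$M\ge\max\{2,\,K,\,D,\,L,\,1/L,\,t,\,1/\epsilon\}.$$
Suppose that
$$m\ge M^{Ct}\qquad\text{and}\qquad n\ge M^{Ct}\,m\log m .$$
Given $N^\Omega$, $G$ and $K,L,t,M$, the algorithm outputs $\hat R$ such that, for every $\pi$, $u_1,\dots,u_K$ and $W$,
$$\mathrm{MSE}(\hat R)\le \mathrm{OPT}_t+\epsilon .$$
It uses $M^{Ct^2}n^{C}$ arithmetic operations in expectation.

For example, take $m=\lceil\sqrt n\rceil$ and fix $t$. Then $K$, $D$ and $1/\epsilon$ may all be as large as $n^{c/t}$ for an absolute constant $c>0$, while each user rates only a constant number of items.

The proof gives more than prediction.

**Theorem 2.** Under the assumptions of Theorem 1, the algorithm also outputs a sampler. With probability at least $1-\epsilon$, the law of this sampler is within total variation distance $\epsilon$ of the law of $\mathcal V_1$, taken up to relabeling of users. A draw obeys the same time bound.

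Any upper bound on the oracle's error now becomes an algorithmic guarantee. Here are two, which need no assumption on the preference vectors.

**Corollary 1.** Assume the conditions of Theorem 1.

(I) We have $\mathrm{MSE}(\hat R)\le \dfrac{\log K}{2L}+\epsilon$.

(II) Suppose that $\pi$ is uniform, and that edges have probability $\alpha$ within clusters and $\beta<\alpha$ across clusters. Let $d=n\beta+n(\alpha-\beta)/K$ and $\theta=n(\alpha-\beta)/(Kd)$. Then
$$\mathrm{MSE}(\hat R)\le\frac{\log K}{2\max\{L,\ \theta^2d\,(1-e^{-L})\}}+\epsilon .$$

Part (I) is nontrivial once $L$ is of order $\log K$, whereas bounds that use only the rank of $R$ need $L$ of order $K$. Part (II) is nontrivial even when most users have rated nothing.

**Remark 2 (Many ratings).** If $L>K/\epsilon$, delete ratings at random until $L=K/\epsilon$. Part (I) then gives error at most $2\epsilon$. So the condition $M\ge L$ can be dropped after changing $C$.

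**Remark 3 (How many users are necessary?).** Let $\pi$ be uniform and $W=0$, and draw the entries $u_k(j)$ uniformly from $\{0,1\}$. The probability that some member of user $i$'s cluster rates item $j$ is at most $p+nL/(Km)$. So every estimator has average error at least $\frac14\big(1-p-nL/(Km)\big)$. The oracle's error is at most $\log K/(2L)+2L^2/m$, by Appendix D and the rating coupling in Lemma 8. Hence the number of users must in general be at least of order $Km/L$.

## 5 Proposed Algorithm

The algorithm stores approximate linear spans of distributions in the following form.

**Definition 3 (Frame).** A *frame* on a finite set $\mathcal X$ consists of:

- a *reference* distribution $\mu$ with full support, given by a sampler;
- a *feature map* $\phi:\mathcal X\to\mathbb R^r$ with $|\phi|\le1$, given by an evaluator;
- a *radius* $B\ge1$.

Its *dimension* is $r$. Its error on a distribution $\nu$ is
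$$\mathrm{err}(\nu)=\min_{|a|\le B}\|\nu-\langle a,\phi\rangle\mu\|_1 .$$

A *bag* is a Poisson number of independent draws, called *tokens*. A view is close in law to a pair of bags: one of the user's ratings, and one of her friends' views of smaller radius.

**Algorithm description**

**Input:** $N^\Omega$, $G$, $K$, $L$, $t$, $M$. **Output:** $\hat R$.

**Stage 1. A frame for one rating.** Run a spectral method on pairs of ratings made by the same user. This is the only stage that needs order $m\log m$ users.

**Stage 2. Frames for views.** For each radius $0,1,\dots,t$, turn frames for tokens into frames for bags. To do so, alternate the next two steps for $s=1,2,\dots$.

**Stage 2-(i). Finding anchors.** Draw sequences from the reference of the frame for $s$ tokens. For each prefix, compute the conditional law of the next token. These laws are the *anchors*. Each relevant cluster turns out to have an anchor within Rényi divergence $O(\log K/s)$.

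**Stage 2-(ii). Rebuilding the frame.** For each anchor, build features for $s+1$ tokens one token at a time, using two disjoint parts of the same bag as two views. Merge the results and compress them to dimension $K$.

**Stage 3. Prediction.** Fit the joint law of a view and one further rating in the final frame. For each user and item, output the fitted conditional probability of $+1$.

**Remark 4 (Why errors do not accumulate).** The frame for $s+1$ tokens uses the previous frame only through its anchors. The quality of the anchors depends only on $K$, provided that the previous error is below a fixed inverse polynomial. So the error is reset at every $s$. It grows by one polynomial factor per level of the neighborhood, which gives the bound $M^{O(t)}$.

## 6 Conclusion

For a fixed radius, a sparse graph, and polynomially many items and users per item, ignorance of the model costs only an additive $\epsilon$ in local prediction. No separation between clusters is needed.

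The result has limits. The benchmark is local, and we do not claim that it equals the global Bayes error. The constant $C$ is large, and we have not implemented the algorithm. It remains open whether the exponent of $K$ can be made independent of $t$, and whether the degree of the running time can.

# Appendix

**Overview of the proof.** Appendix A gives basic operations on frames. Appendix B turns a frame for tokens into a frame for bags, with an error that is linear in the input error. Appendix C applies this recursively and transfers the result from trees to the graph.

> **Proof dependencies**
>
> Theorems 1, 2 ← Proposition 1 and Lemmas 1, 2, 7, 8
>
> Proposition 1 ← Lemmas 4, 5, 6
>
> Lemma 5 ← Lemmas 3, 4
>
> Lemma 4 ← Lemmas 1, 2, 3

**Conventions.** We count arithmetic operations on real numbers, with eigendecompositions at polynomial cost. After replacing $M$ by a fixed power of itself, we may assume that $M$ is a sufficiently large integer and that
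$$K,\ D,\ L,\ 1/L,\ t,\ 1/\epsilon\ \le\ M^{1/4}.$$
Every $\mathrm{poly}(\cdot)$ has absolute degree and coefficients. The accuracy parameter $\delta\le1/M$ is fixed at the end.

We estimate means of bounded functions by sampling, with fresh samples each time. By Hoeffding's inequality, polynomially many samples give any inverse-polynomial accuracy with failure probability at most $e^{-M}$. There are $\mathrm{poly}(M)$ steps that can fail, each with probability $O(e^{-M})$. We argue on the event that none fails, which has probability at least $1-2^{-M}$.

## A Operations on Frames

The function $\mathrm{err}$ is convex in $\nu$ and is at most $1$. We use two constructions.

- **Product.** Take the tensor products of the references and of the features, and multiply the radii. Then $\mathrm{err}(\nu\otimes\nu')\le2\,\mathrm{err}(\nu)+\mathrm{err}(\nu')$.
- **Union.** For $J$ frames on disjoint sets, average the references, concatenate the features, and multiply the largest radius by $J$. A mixture across the sets has error at most the corresponding average of the errors.

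Let $\Lambda_r=9r^3$. A frame of dimension $r$ is *round* if its radius is $2\Lambda_r$ and
$$\mathbb E_\mu|\langle a,\phi\rangle|\ge|a|/\Lambda_r\quad\text{for all }a .$$
In a round frame the constraint on $|a|$ is inactive, because a best approximation of a distribution has $\ell_1$ norm at most $2$. Also $\mathbb E_\mu\phi\phi^\top\succeq\Lambda_r^{-2}I$, by Jensen's inequality.

**Lemma 1 (Rounding).** A frame of dimension $r$ and radius $B$ can be converted, without data and at cost $\mathrm{poly}(M,r,B,1/\delta)$, into a round frame of dimension at most $r$. Every error increases by at most $\delta$. The new reference is proportional to $e\mu$, where $1\le e\le\mathrm{poly}(r,B,1/\delta)$. Both $e$ and the new features are explicit functions of $\phi$.

*Proof.* Let $\gamma=\delta/(2B)$. Estimate $\mathbb E_\mu\phi\phi^\top$ within $\gamma^2$ in operator norm, and discard the eigendirections with estimated eigenvalue below $2\gamma^2$. This changes each approximation by at most $\sqrt3\gamma B\le\delta$. If no direction remains, output the constant feature.

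Otherwise let $r'$ directions remain. On their span,
$$\mathbb E_\mu|\langle a,\phi\rangle|\ge \mathbb E_\mu\langle a,\phi\rangle^2/|a|\ge\gamma^2|a| .$$
By Hoeffding's inequality and a net, an empirical average approximates the norm $a\mapsto\mathbb E_\mu|\langle a,\phi\rangle|$ within a factor $1\pm\frac12$ for all $a$.

For a well-bounded symmetric convex body in $\mathbb R^{r'}$ with a separation oracle, one can find in polynomial time a centered ellipsoid that approximates it within a factor $2r'^2$ [17, Sec. 4.6]. Apply this to the unit ball of the empirical norm. We obtain a linear image $F$ of $\phi$ with
$$|b|\le\mathbb E_\mu|\langle b,F\rangle|\le8r'^2|b|\quad\text{for all }b,\qquad |F|\le8r'^2/\gamma^2 .$$

Put $e=1+|F|$ and $Z=\mathbb E_\mu e\le9r'^3$. The new frame has reference $e\mu/Z$ and features $F/e$. It spans the same measures as $(\mu,F)$, and it is round. Its reference is sampled by rejection. ∎

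**Lemma 2 (Reconstruction).** Suppose that $S=\mathbb E_\mu\phi\phi^\top\succeq A^{-2}I$ with $A\ge1$, and that $\|\hat S^{-1}-S^{-1}\|\le\delta/2$. If $|b-\mathbb E_\nu\phi|\le\delta$, then
$$\|\nu-\langle\hat S^{-1}b,\phi\rangle\mu\|_1\le2A^2(\mathrm{err}(\nu)+\delta).$$

*Proof.* Let $a$ attain $\mathrm{err}(\nu)$. Integrating $\phi$ gives $|\mathbb E_\nu\phi-Sa|\le\mathrm{err}(\nu)$. Since $|b|\le2$, we get $|\hat S^{-1}b-a|\le A^2(\mathrm{err}(\nu)+\delta)+\delta$. Now use $|\phi|\le1$. ∎

## B From Tokens to Bags

Let $\mathrm{Bag}(d,\nu)$ be the law of a sequence of $N=\min\{\mathrm{Poisson}(d),M\}$ independent draws from $\nu$. In this appendix, $\nu_1,\dots,\nu_K$ are unknown distributions on a finite set $\mathcal X$. The data are independent bags from $\sum_k\pi_k\mathrm{Bag}(d_k,\nu_k)$, with unknown $\pi_k$ and $d_k$.

**Proposition 1.** Let $\mathcal F$ be a frame on $\mathcal X$ of dimension at most $M^4$ and radius $\mathrm{poly}(M)$. From $\mathrm{poly}(M/\delta)$ bags one can construct a frame for bags, of dimension at most $M^2$ and radius at most $(M+1)(18K^3)^3$, such that
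$$\sum_k\pi_k\,\mathrm{err}\big(\mathrm{Bag}(d_k,\nu_k)\big)\le\mathrm{poly}(M)\Big(\delta+\sum_k\pi_kd_k\,\mathrm{err}_{\mathcal F}(\nu_k)\Big).$$
The construction takes $\mathrm{poly}(M/\delta,\log|\mathcal X|)$ operations and calls to $\mathcal F$. One draw from, or evaluation of, the new frame takes $\mathrm{poly}(M/\delta)$ calls to $\mathcal F$ and $\mathrm{poly}(M/\delta,\log|\mathcal X|)$ further operations, in expectation.

### B.1 Two views

For $s\le M/2$, put $w_k(s)=\pi_k\Pr_k(N\ge2s)$. Call $k$ *$s$-active* if $w_k(s)\ge\delta^2/2$. An $s$-active cluster is also active at every smaller length.

**Lemma 3.** Let $H$ map $\mathcal X^s$ to a space of dimension $\mathrm{poly}(M)$, with $|H|\le B$. From $\mathrm{poly}(M,B,1/\delta)$ bags one can compute a matrix $U$ with at most $K$ orthonormal columns such that
$$\big|(I-UU^\top)\mathbb E_{\nu_k^s}H\big|\le\delta\quad\text{for every $s$-active }k .$$

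*Proof.* Let $X$ and $X'$ be the first two blocks of $s$ tokens in a bag, and let $h_k=\mathbb E_{\nu_k^s}H$. Then
$$\Gamma=\mathbb E\big[\mathbb 1(N\ge2s)H(X)H(X')^\top\big]=\sum_kw_k(s)\,h_kh_k^\top$$
is positive semidefinite and has rank at most $K$.

Take a symmetric estimate $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\zeta=\delta^4/4$. Let $U$ hold its top $K$ eigenvectors, or all of them if there are fewer. By Weyl's inequality, a unit vector $z$ orthogonal to $U$ has $z^\top\hat\Gamma z\le\zeta$. Hence $w_k(s)\langle h_k,z\rangle^2\le z^\top\Gamma z\le2\zeta$, which gives the claim. ∎

Clusters on which $H$ behaves badly only add positive semidefinite terms to $\Gamma$. They therefore do no harm to the other clusters.

**Lemma 4 (Reduction).** Given a frame on $\mathcal X^s$ of dimension $\mathrm{poly}(M)$ and radius $\mathrm{poly}(M/\delta)$, and $\mathrm{poly}(M/\delta)$ bags, one can compute a round frame of dimension at most $K$ with
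$$\mathrm{err}_{\rm new}(\nu_k^s)\le\mathrm{poly}(M)\big(\mathrm{err}_{\rm old}(\nu_k^s)+\delta\big)\quad\text{for every $s$-active }k.$$
The new reference is proportional to $e$ times the old one, where $1\le e\le\mathrm{poly}(M/\delta)$. Both $e$ and the new features are explicit functions of the old features.

*Proof.* Round the frame to get $(\mu,\phi)$, and apply Lemma 3 with $H=\phi$. Apply Lemma 2 with $b=UU^\top\mathbb E_{\nu_k^s}\phi$. The resulting approximation is a linear combination of the at most $K$ features $U^\top\hat S^{-1}\phi$, with coefficient norm at most $1$. Rescale these features and round again. ∎

### B.2 Anchors

Apply Lemma 4 to $\mathcal F$ with $s=1$. Call the resulting frame $\mathcal F_1=(\mu,\phi)$, and let $\epsilon_k$ be its error on $\nu_k$. Set
$$\Lambda=9K^3,\qquad\lambda=\frac1{2M},\qquad\Theta_0=4(8\Lambda)^3,\qquad\Theta=2^{12}\Theta_0^8 .$$

When $\epsilon_k\le\frac12$, let $\bar\nu_k$ be the normalization of $\min\{\nu_k,2\Lambda\mu\}$. Since $\langle a,\phi\rangle\le2\Lambda$ for admissible $a$, the truncation removes mass at most $\epsilon_k$. Thus
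$$\bar\nu_k\le4\Lambda\mu,\qquad\|\nu_k-\bar\nu_k\|_1\le2\epsilon_k,\qquad\nu_k\le\bar\nu_k+\xi_k, \tag{1}$$
where $\xi_k$ is a nonnegative measure of mass at most $\epsilon_k$.

An *anchor* is a distribution $c=g\mu/z$, where $g:\mathcal X\to[\lambda,4\Lambda]$ can be evaluated and $z=\mathbb E_\mu g$. We sample it by rejection from $\mu$, and estimate $z$ by sampling. The anchor *fits $k$ at length $s$* if
$$\Big(\sum_y\bar\nu_k(y)^4/c(y)^3\Big)^s\le\Theta .$$

**Lemma 5 (From anchors to a frame).** There is an absolute constant $C_0$ such that the following holds. Let $s\le M/2$, and let $\mathcal C$ be a list of at most $M^2(8\Lambda)^4$ anchors. From $\mathrm{poly}(M/\delta)$ bags one can construct a round frame $\mathcal F_s$ on $\mathcal X^s$, of dimension at most $K$, with
$$\mathrm{err}_{\mathcal F_s}(\nu_k^s)\le M^{C_0}(\epsilon_k+\delta)$$
for every $s$-active $k$ that has $\epsilon_k+\delta\le M^{-C_0}$ and is fitted at length $s$ by some anchor in $\mathcal C$. Its reference is proportional to $e\sum_{c\in\mathcal C}c^s$, where $e$ can be evaluated and $1\le e\le\mathrm{poly}(M/\delta)$.

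*Proof.* We run the construction of Steps 1 and 3 for every anchor $c=g\mu/z$. For the analysis, fix a cluster $k$ as in the statement and an anchor that fits it. Write $\nu=\nu_k$ and $f=\bar\nu_k/c$. Norms of $f$ are taken under $c$, so $1\le\|f\|_4^s\le\Theta^{1/4}$.

*Step 1: one token.* The matrix $\mathbb E_c[\phi\phi^\top/g^2]$ is at least $(4\Lambda^2)^{-2}I$. Whitening $\phi/g$ with an estimate of this matrix gives a map $\psi$ with
$$\|\mathbb E_c\psi\psi^\top-I\|\le\delta,\qquad\kappa:=\max|\psi|\le\mathrm{poly}(M).$$

The measures $\langle b,\psi\rangle c$ are exactly the measures $\langle a,\phi\rangle\mu$. So some $b$ with $|b|\le\mathrm{poly}(M)$ has $\|\nu-\langle b,\psi\rangle c\|_1\le\epsilon_k$. Let $v=\mathbb E_\nu\psi$. Integrating $\psi$ gives $|v-b|\le\kappa\epsilon_k+\delta|b|$. Hence $\|\nu-\langle v,\psi\rangle c\|_1\le\mathrm{poly}(M)(\epsilon_k+\delta)$, which is at most $1/M$ if $C_0$ is large. Telescoping over the $s$ factors gives
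$$\big\|\nu^s-\langle v^{\otimes s},\psi^{\otimes s}\rangle c^s\big\|_1\le\mathrm{poly}(M)(\epsilon_k+\delta). \tag{2}$$
Here $\psi^{\otimes s}(x)=\psi(x_1)\otimes\dots\otimes\psi(x_s)$.

By (1) and Cauchy–Schwarz, $|v|\le\sqrt{1+\delta}\,\|f\|_2+2\kappa\epsilon_k$. Therefore
$$\max\{1,|v|\}^s\le2\Theta^{1/4}. \tag{3}$$

*Step 2: a moment bound.* Let $i\le s$ and $H=T\psi^{\otimes i}$, where $T$ has at most $K^2$ rows and they are orthonormal. Fix the tokens at a set $A$ of positions, and draw the others from $c$. Contracting $T$ with a vector multiplies its Frobenius norm by at most the length of that vector. So the conditional second moment of $|H|$ is at most $2K^2\kappa^{2|A|}$.

Expand $\nu^i\le(fc+\xi_k)^i$ according to the set $A$ of positions that use $\xi_k$. Apply Hölder's inequality with exponents $4$ and $4/3$ on the other positions. This gives
$$\mathbb E_{\nu^i}|H|^{3/2}\le(2K^2)^{3/4}\big(\|f\|_4+\epsilon_k\kappa^{3/2}\big)^i\le\mathrm{poly}(M).$$
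Consequently there is a level $B=\mathrm{poly}(M/\delta)$ such that replacing $H$ by $H\,\mathbb 1(|H|\le B)$ changes its mean under $\nu^i$ by at most $\delta$.

*Step 3: adding tokens one at a time.* Let $T_0=1$. Given $T_{i-1}$, put $H_i=(T_{i-1}\otimes I)\psi^{\otimes i}$. Apply Lemma 3 to $H_i\,\mathbb 1(|H_i|\le B)$ to obtain $U_i$, and set
$$T_i=U_i^\top(T_{i-1}\otimes I).$$
Then $T_i$ has at most $K$ rows, and they are orthonormal. We store only the matrices $U_i$, and evaluate $T_i\psi^{\otimes i}$ recursively.

By independence of the tokens, $\mathbb E_{\nu^i}H_i=(T_{i-1}\otimes I)v^{\otimes i}$ exactly. By Step 2 and Lemma 3, this vector is within $2\delta$ of the range of $U_i$. So the quantity $\eta_i=|v^{\otimes i}-T_i^\top T_iv^{\otimes i}|$ satisfies
$$\eta_i\le|v|\,\eta_{i-1}+2\delta .$$
By (3), $\eta_s\le\mathrm{poly}(M)\delta$.

Let $F_c$ equal $T_s\psi^{\otimes s}$ when this vector has norm at most $B$, and zero otherwise. Let $a=T_sv^{\otimes s}$, so $|a|\le2\Theta^{1/4}$. Replacing $v^{\otimes s}$ by $T_s^\top a$ in (2) costs at most $2\eta_s$. The truncation costs at most $2K|a|/B$. Thus
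$$\|\nu^s-\langle a,F_c\rangle c^s\|_1\le\mathrm{poly}(M)(\epsilon_k+\delta). \tag{4}$$

*Step 4: merging.* Use the reference $\bar Q=|\mathcal C|^{-1}\sum_cc^s$ and the features $(\omega_cF_c/B)_{c\in\mathcal C}$, where $\omega_c=c^s/\sum_{c'}c'^s$. Since $\omega_c\bar Q=c^s/|\mathcal C|$, this frame contains every approximation (4), with radius $\mathrm{poly}(M/\delta)$.

Estimating the constants $z$ gives weights that sum to one and are within a factor $1\pm\delta$ of the $\omega_c$. Using them adds $\mathrm{poly}(M)\delta$ to the error. The dimension is at most $K|\mathcal C|\le\mathrm{poly}(M)$. Now apply Lemma 4. ∎

**Lemma 6 (From a frame to anchors).** There is an absolute constant $C_1$ such that the following holds. Let $\mathcal F_s$ be $\mathcal F_1$ or a frame produced by Lemma 5. Without data, one can compute a list of at most $M^2(8\Lambda)^4$ anchors such that every $k$ with
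$$\epsilon':=\mathrm{err}_{\mathcal F_s}(\nu_k^s)+2s\epsilon_k\le M^{-C_1}$$
is fitted at length $s+1$ by some anchor in the list.

*Proof.* Let $Q$ be the reference of $\mathcal F_s$, and write $\bar\nu=\bar\nu_k$. Since $\mathcal F_s$ is round and has dimension at most $K$,
$$\bar\nu^s(A)\le2\Lambda\,Q(A)+\epsilon'\quad\text{for every }A\subseteq\mathcal X^s. \tag{5}$$
For a prefix $x$ of length less than $s$, define
$$q_x=(1-\lambda)\,Q(\cdot\mid x)+\lambda\mu,\qquad Z_x=\sum_y\bar\nu(y)^4/q_x(y)^3 .$$
Here $Q(\cdot\mid x)$ is the law of the next token. Jensen's inequality gives $Z_x\ge1$.

*Step 1: some prefix is good.* Let $\mathsf{LR}_i=\bar\nu^i(x_1,\dots,x_i)/Q(x_1,\dots,x_i)$. Let $\tau$ be the first $i\le s$ with $\mathsf{LR}_i>4\Lambda$, and put $\tau=\infty$ if there is none. Summing over the values of $\tau$ shows that $\bar\nu^s(\tau\le s)\ge4\Lambda\,Q(\tau\le s)$. Together with (5), this gives
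$$\bar\nu^s(\tau\le s)\le2\epsilon' .$$

Under $\bar\nu^s$, the process
$$Y_i=\prod_{h\le i}\frac{\big(\bar\nu(x_h)/q_{x_{<h}}(x_h)\big)^3}{Z_{x_{<h}}}$$
is a martingale with mean one. Since $(1-\lambda)^{-M}\le2$, for $i<\tau$ we have
$$Y_i\le(8\Lambda)^3\Big/\prod_{h\le i}Z_{x_{<h}} .$$

Let $\mathcal E$ be the event that $\tau>s$ and some prefix $x$ has $Z_x^s\le\Theta_0$. We split the identity $1=\mathbb EY_{\min(\tau,s)}$ into three parts.

- On $\{\tau\le s\}$, (1) gives $Y_\tau\le(8\Lambda)^3(4\Lambda/\lambda)^3$. This event has probability at most $2\epsilon'$, so it contributes at most $1/4$ if $C_1$ is large.
- On $\{\tau>s\}\setminus\mathcal E$, we have $Y_s\le(8\Lambda)^3/\Theta_0=1/4$.
- On $\mathcal E$, we have $Y_s\le(8\Lambda)^3$.

Therefore $\bar\nu^s(\mathcal E)\ge\frac12(8\Lambda)^{-3}$. On $\mathcal E$ we also have $\mathsf{LR}_s\le4\Lambda$, so
$$Q(\mathcal E)\ge(8\Lambda)^{-4}.$$

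Draw $M(8\Lambda)^4$ sequences from $Q$ and list all their proper prefixes. Except with probability $e^{-M}$, some listed prefix $x$ has $Z_x^s\le\Theta_0$.

*Step 2: computing the conditional laws.* We have $Q\propto e\sum_{c\in\mathcal C}c^s$. For $s=1$, take $\mathcal C=\{\mu\}$ and $e=1$. For a prefix $x$ of length $i$,
$$\frac{Q(x)}{\mu^i(x)}\ \propto\ \sum_{c\in\mathcal C}\ \prod_{h\le i}\frac{g_c(x_h)}{z_c}\ \mathbb E_{x'\sim c^{s-i}}\,e(x,x'),$$
with a constant that does not depend on $i$ or $x$.

For each pair $(c,i)$, draw and store $\mathrm{poly}(M/\delta,\log|\mathcal X|)$ suffixes $x'$. Recall that $1\le e\le\mathrm{poly}(M/\delta)$. By Hoeffding's inequality and a union bound, the stored suffixes estimate these expectations to relative accuracy $\lambda/8$ for all $x$ at once.

With accurate estimates of the $z_c$, we can therefore evaluate, for each listed prefix $x$, a function $\hat q\ge\lambda$ that is within a factor $1\pm\lambda$ of $q_x/\mu$ everywhere. The anchor for $x$ is defined by $g=\min\{\hat q,4\Lambda\}$.

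*Step 3: the anchor fits.* Put $f_0=\bar\nu/\mu\le4\Lambda$. The function $g\mapsto f_0^4/g^3+3g$ is increasing for $g\ge f_0$, so the truncation of $\hat q$ can only decrease it. Hence
$$\mathbb E_\mu[f_0^4/g^3]+3z\le(1-\lambda)^{-3}Z_x+3(1+\lambda)\le4(1-\lambda)^{-3}Z_x .$$
By the inequality of arithmetic and geometric means,
$$\sum_y\frac{\bar\nu(y)^4}{c(y)^3}=z^3\,\mathbb E_\mu[f_0^4/g^3]\le(1-\lambda)^{-12}Z_x^4 .$$
Raise this to the power $s+1\le\min\{2s,M\}$. For the good prefix, the result is at most $2^{12}\Theta_0^8=\Theta$. ∎

### B.3 Proof of Proposition 1

Starting from $\mathcal F_1$, alternate Lemmas 6 and 5 to obtain $\mathcal F_s$ for all $s\le M/2$. Let $C_2=C_0+C_1+2$.

Suppose that $\epsilon_k+\delta\le M^{-C_2}$. We claim that
$$\mathrm{err}_{\mathcal F_s}(\nu_k^s)\le M^{C_0}(\epsilon_k+\delta)\quad\text{whenever $k$ is $s$-active.}$$
This is clear for $s=1$. If it holds at $s$, then the hypothesis of Lemma 6 holds. So some anchor fits $k$ at length $s+1$, and Lemma 5 gives the same bound at $s+1$.

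If instead $\epsilon_k+\delta>M^{-C_2}$, use $\mathrm{err}\le1$. In both cases, Lemma 4 applied to $\mathcal F$ gives, for $s$-active $k$,
$$\mathrm{err}_{\mathcal F_s}(\nu_k^s)\le\mathrm{poly}(M)\big(\mathrm{err}_{\mathcal F}(\nu_k)+\delta\big). \tag{6}$$

For bags of length $\ell$, take the product of two copies of $\mathcal F_{\lfloor\ell/2\rfloor}$, and one copy of $\mathcal F_1$ if $\ell$ is odd. Here $\mathcal F_0$ is the exact frame on a one-point set. Take the union over $0\le\ell\le M$. The dimension is at most $(M+1)K^3\le M^2$, and the radius is at most $(M+1)(2\Lambda)^3$.

Suppose that $\ell\ge1$ and $\pi_k\Pr_k(N=\ell)\ge\delta$. If $\ell\ge2$, then $k$ is $\lfloor\ell/2\rfloor$-active. If $\ell=1$, then $k$ is $1$-active, because $\Pr_k(N\ge2)\ge\Pr_k(N=1)^2/2$. So (6) applies to every factor. The remaining pairs $(k,\ell)$ with $\ell\ge1$ have total weight at most $KM\delta$. Summing, and using $\Pr_k(N\ge1)\le d_k$, proves the error bound.

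It remains to check that the cost does not compound with $s$. Every function above depends on a token $y$ only through $\phi(y)$ and the values $g_c(y)$ of the anchors built so far. Store these values for all stored tokens. For a new token, evaluate $\phi(y)$ once, and then compute the values $g_c(y)$ in the order of construction. The costs of the rounds add.

Every anchor is sampled directly from $\mu$. Every reference is sampled from products of anchors by rejection, with acceptance probability at least $1/\mathrm{poly}(M/\delta)$. This gives the stated costs. ∎

## C Proof of Theorems 1 and 2

### C.1 The tree model

A rating is a token $(j,y)\in[m]\times\{\pm1\}$. For cluster $k$, let
$$\rho_k(j,y)=\frac{1+y\,\bar u_k(j)}{2m},\qquad\bar u_k=2u_k-1,\qquad d_k=\sum_lW_{kl}\pi_l .$$
Define laws on rated, ordered trees by $P_{k,0}=\mathrm{Bag}(L,\rho_k)$ and
$$P_{k,h}=\mathrm{Bag}(L,\rho_k)\otimes\mathrm{Bag}(d_k,\nu_{k,h}),\qquad\nu_{k,h}=\frac1{d_k}\sum_lW_{kl}\pi_lP_{l,h-1}.$$
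If $d_k=0$, then $\nu_{k,h}$ is arbitrary. The *tree model* draws $k\sim\pi$ and then $X\sim P_{k,t}$.

**Lemma 7 (One rating).** Suppose that $m\ge\mathrm{poly}(M/\delta)$. From the ratings of a set $\mathcal S$ of $\mathrm{poly}(M/\delta)\,m\log m$ users, one can compute a round frame of dimension at most $K+1$ with $\sum_k\pi_k\,\mathrm{err}(\rho_k)\le2\delta$. Its reference is an explicit vector.

*Proof.* A user has at least two ratings with probability at least $1/M$, independently of her cluster. For each such user, choose two of her ratings $(j,y)$ and $(j',y')$ at random, and form
$$Y=\tfrac m2\,yy'\,(\mathbf e_j\mathbf e_{j'}^\top+\mathbf e_{j'}\mathbf e_j^\top).$$
Then $\|Y\|=m/2$ and $\mathbb EY^2=(m/2)I$. The mean of $Y$ is the off-diagonal part of $\Gamma=\frac1{m-1}\sum_k\pi_k\bar u_k\bar u_k^\top$, so $\|\mathbb EY-\Gamma\|\le1/(m-1)$.

Let $\zeta=\delta^2/(4K)$. By the matrix Bernstein inequality [18], the average of $O(m\zeta^{-2}(M+\log m))$ such matrices is within $\zeta$ of $\mathbb EY$, except with probability $e^{-M}$. It is then within $2\zeta$ of $\Gamma$.

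Let $U$ hold its top $K$ eigenvectors. As in Lemma 3,
$$\pi_k|(I-UU^\top)\bar u_k|^2\le4\zeta m .$$
Take the uniform reference, the features $(1,\,yU^\top\mathbf e_j)/\sqrt2$, and the radius $\sqrt{2(m+1)}$. The error on $\rho_k$ is at most $|(I-UU^\top)\bar u_k|/\sqrt m$. Its average under $\pi$ is at most $2\sqrt{K\zeta}=\delta$. Round this frame and tabulate its reference. ∎

**Lemma 8 (Coupling).** Fix a set $\mathcal S$ of users and $n_0$ users outside it, and let $V=n_0M^{t+1}$. Order the children and the ratings in each view at random. The clusters and views of the $n_0$ users can be coupled with independent samples from the tree model that are independent of the ratings of $\mathcal S$. The coupling fails with probability
$$O\big(VM(V+|\mathcal S|)/n+VM/m+V2^{-M}\big).$$

*Proof.* We may assume that this bound is small. Condition on the clusters and ratings of $\mathcal S$. Explore the views breadth first, revealing the cluster of each user when she is discovered. Stop if a user has more than $M$ children or more than $M$ ratings. Until then, at most $V$ users are discovered.

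Given the history, the undiscovered users outside $\mathcal S$ have independent clusters. Their law is $\pi$ reweighted by the observed non-edges, so it is within a factor $1\pm2VD/n$ of $\pi$. By Le Cam's Poisson approximation, the numbers of new children of a cluster-$k$ user in the various clusters $l$ are close to independent $\mathrm{Poisson}(W_{kl}\pi_l)$ variables. The total variation error is $O\big((D^2V+D(V+|\mathcal S|))/n\big)$ per step.

An extra edge between discovered users, or an edge from a discovered user to $\mathcal S$, occurs with total probability at most $DV(V+|\mathcal S|)/n$.

For each user, replacing $\mathrm{Binomial}(m,p)$ by $\mathrm{Poisson}(L)$ costs at most $L^2/m$. Replacing distinct items by independent items costs at most another $L^2/m$. Finally, a Poisson variable of mean at most $M^{1/4}$ exceeds $M$ with probability at most $2^{-M}$. Sum these bounds over at most $V$ users. ∎

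### C.2 Learning in the tree model

Suppose for now that independent samples from the tree model are available. Apply Proposition 1 to the ratings at the root, with the frame of Lemma 7. This gives a frame for $P_{k,0}$.

Given a frame for the laws $P_{k,h-1}$, apply Proposition 1 to the children of the root, with their subtrees cut at depth $h-1$. Take the product with the frame for the rating bag. This is a frame for the laws $P_{k,h}$, of dimension at most $M^4$. Its radius is $\mathrm{poly}(M)$, independently of $h$.

Let $E_h=\sum_k\pi_k\,\mathrm{err}(P_{k,h})$. By convexity of $\mathrm{err}$,
$$\sum_k\pi_kd_k\,\mathrm{err}(\nu_{k,h})\le\sum_{k,l}\pi_kW_{kl}\pi_l\,\mathrm{err}(P_{l,h-1})\le D\,E_{h-1}.$$
Proposition 1 therefore gives $E_0\le\mathrm{poly}(M)\delta$ and $E_h\le\mathrm{poly}(M)(E_{h-1}+\delta)$. Hence
$$E_t\le M^{O(t)}\delta ,$$
where the implied constant does not depend on $\delta$.

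Now consider the joint law of a tree and one further rating of its root,
$$P=\sum_k\pi_k\,P_{k,t}\otimes\rho_k .$$
Round the depth-$t$ frame, and take its product $(\mu,\phi)$ with the frame of Lemma 7. This product has $\mathbb E_\mu\phi\phi^\top\succeq I/\mathrm{poly}(M)$ and $\mathrm{err}(P)=O(E_t+\delta)$.

We estimate $\mathbb E_P\phi$ as follows. Suppose that the root of a sampled tree has $N\ge1$ ratings. Remove the last one, treat it as the further rating, and record $N/L$ times the value of $\phi$. If $N=0$, record zero. For a Poisson count,
$$\frac{\ell}{L}\Pr(N=\ell)=\Pr(N=\ell-1).$$
So this statistic is unbiased, up to an error of at most $2^{-M/2}$ caused by the cap at $M$.

Choose $\delta=M^{-C_3t}$ for a large absolute constant $C_3$. Since $t\le M^{1/4}$, we have $2^{-M/2}\le\delta/2$. Lemma 2 now gives a signed measure $\hat P=\langle a,\phi\rangle\mu$, with $a$ known and $|a|\le\mathrm{poly}(M)$, such that
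$$\|\hat P-P\|_1\le1/M. \tag{7}$$
Replace $\hat P$ by its positive part, which preserves (7).

Define
$$\hat u(x,j)=\frac{\hat P(x,j,+1)}{\hat P(x,j,+1)+\hat P(x,j,-1)},$$
with value $\frac12$ if the denominator vanishes. The reference mass of $x$ cancels and the rating reference is explicit, so $\hat u$ can be evaluated.

Let $u^*(x,j)=\mathbb E[u_k(j)\mid X=x]$ be the Bayes predictor in the tree model. Write $P_\pm=P(x,j,\pm1)$, and similarly $\hat P_\pm$. Then
$$(P_++P_-)\,|\hat u-u^*|=\big|(1-\hat u)(P_+-\hat P_+)-\hat u\,(P_--\hat P_-)\big| .$$
Sum over $(x,j)$ and use (7). For a uniformly random item, $\mathbb E(\hat u-u^*)^2\le\mathbb E|\hat u-u^*|\le1/M$. By orthogonality, the squared error of $\hat u$ is at most
$$\mathrm{OPT}^{\rm tree}_t+1/M,$$
where $\mathrm{OPT}^{\rm tree}_t$ is the Bayes error in the tree model.

### C.3 Transfer to the graph

The procedure above uses $M^{O(t)}$ trees and a set $\mathcal S$ of $M^{O(t)}m\log m$ users. Choose fixed, disjoint sets of users for these two roles, and use the views of the first set in place of the trees. Set $\hat R_{ij}=\hat u(\mathcal V_i,j)$. If a view is not a tree within the caps, replace it by the empty tree.

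The training users form a fraction at most $1/M$ of all users, if $C$ is large. For any other user $i$, apply Lemma 8 to $i$ together with the training roots. By the assumptions on $m$ and $n$, the coupling fails with probability $O(1/M)$. The loss lies in $[0,1]$, so
$$\mathrm{MSE}(\hat R)\le\mathrm{OPT}^{\rm tree}_t+O(1/M). \tag{8}$$

By exchangeability, the names of the users in a view carry no information about the cluster of its root. Neither does the random ordering. Hence Lemma 8 with $n_0=1$ gives $|\mathrm{OPT}_t-\mathrm{OPT}^{\rm tree}_t|=O(1/M)$. Since $1/\epsilon\le M^{1/4}$, the error bound in Theorem 1 follows.

For the running time, note that the set of capped trees has logarithmic size at most $M^{O(t)}\log m$. By Proposition 1, each level multiplies the cost of a call by $\mathrm{poly}(M/\delta)=M^{O(t)}$ and adds a term polynomial in $M^t$ and $\log m$. The total is $M^{O(t^2)}n^{O(1)}$. This proves Theorem 1.

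For Theorem 2, sample from the normalization of $\hat P$ by rejection from $\mu$. Discard the further rating and the ordering. By (7) and Lemma 8, with probability $1-O(1/M)$ the resulting law is within total variation distance $O(1/M)$ of the law of $\mathcal V_1$. ∎

## D Proof of Corollary 1

By (8), it suffices to bound $\mathrm{OPT}^{\rm tree}_t$. Removing the caps changes this quantity by at most $2M^{t+1}2^{-M}=O(1/M)$, so we ignore them.

(I) Let $(J_i,Y_i)_{i\ge1}$ be independent draws from $\rho_k$, where $k\sim\pi$. Let $\Delta_s$ be the Bayes squared error for $u_k(J)$ at a fresh uniform item $J$, given $s$ draws. The sequence $\Delta_s$ is nonincreasing. Pinsker's inequality gives
$$2\Delta_s\le I\big(k;\,Y_{s+1}\mid J_{s+1},(J_i,Y_i)_{i\le s}\big).$$
By the chain rule, these mutual informations sum to at most $\log K$. Hence $\Delta_s\le\log K/(2(s+1))$. For $N\sim\mathrm{Poisson}(L)$ we have $\mathbb E[1/(N+1)]\le1/L$. So the root's own ratings already give error at most $\log K/(2L)$.

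(II) Keep the first rating of each child that has one. The number of ratings kept is Poisson with mean $d(1-e^{-L})$. Given the root's cluster $k$, they are independent ratings with preference vector
$$\theta u_k+(1-\theta)\,\frac1K\sum_lu_l .$$
By the argument of (I), the oracle estimates this vector with error at most $\log K/\big(2d(1-e^{-L})\big)$. The oracle knows $\theta$ and $\sum_lu_l$, so it estimates $u_k$ with at most $\theta^{-2}$ times that error. Combining this with (I) proves the claim. ∎
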